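\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Pb}{P}

\begin{document}
\title{A short proof of the variance inequality\\ for an asymmetric loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Yamaguchi, Yamaguchi and Hori showed that, for a symmetric unimodal forecast error,
the shift that minimizes the mean of an asymmetric linear loss also reduces its variance.
We give a short proof of their theorem, including the case of equality,
by treating the even and odd parts of the loss separately.
\end{abstract}

\section{Introduction}
Let a random variable $Z$ describe the error $\hat{y} - y$ of a forecast $\hat{y}$ of a quantity $y$.
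We work in the setting of Yamaguchi, Yamaguchi and Hori~\cite{YYH}:
\begin{enumerate}
\item[(I)]
$Z$ has an even density $f$ that is non-increasing on $[0, \infty)$.
\item[(II)]
For given constants $k_{1}, k_{2} > 0$, an error $z$ costs
\[
L(z) :=
\begin{cases}
k_{1} z, & z \geq 0, \\
- k_{2} z, & z < 0.
\end{cases}
\]
\end{enumerate}
As is implicit in \cite{YYH}, we take $\Ex[Z^{2}] < \infty$,
since otherwise no $L(Z + c)$ has a finite variance.
Let $C$ be a minimizer of $c \mapsto \Ex[L(Z + c)]$.
Our purpose is to give a simpler proof of the following result.

\begin{thm}[{\cite[Theorem~1]{YYH}}]\label{thm:1}
Under {\rm (I)} and {\rm (II)},
\[
\Va[L(Z + C)] \leq \Va[L(Z)].
\]
The two sides are equal if and only if $C = 0$, which is equivalent to $k_{1} = k_{2}$.
\end{thm}

Since $Z$ is symmetric, the variance of a function of $Z$ is the sum of the variances of its even and odd parts.
We show that the shift by $C$ increases neither of them.
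For the even part, the reason is that a contraction cannot increase a variance.
For the odd part, the reason is the next lemma.

\begin{lem}\label{lem:2}
Let $R := |Z|$, and let $c > 0$ be such that $p := \Pb(R \leq c)$ lies in $(0, 1)$.
Then $M := \min(R, c)$ satisfies
\[
\Ex[M^{2}] < 2 p \Ex[R M].
\]
\end{lem}

Theorem~\ref{thm:1} was first proved for generalized Gaussian errors by Yamaguchi, Yamaguchi and Nishii~\cite{YYN},
and then under (I) in \cite{YYH}.
We know of no other proof.
Both papers expand the two variances in truncated moments,
write the difference as a six-term function of $|C|$, and differentiate this function.
The sign of the derivative is then deduced from the inequality
\[
4 \int_{0}^{x} f(t)\, dt \int_{x}^{\infty} t f(t)\, dt
+ 2 x \left( \int_{0}^{x} f(t)\, dt \right)^{2} \geq \frac{x}{2}
\qquad (x \geq 0),
\]
which is established in \cite{YYN} by a study of incomplete gamma functions,
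and in \cite{YYH} by solving an extremal problem for the tail of $f$.
The proof below needs neither that computation nor this inequality.

The individual tools are classical.
The description of $C$ as a quantile is well known (see, e.g., \cite{KB}) and is also derived in \cite{YYH, YYN}.
Separating the sign of a symmetric variable from its modulus is the usual symmetrization device.
The last step in the proof of Lemma~\ref{lem:2} is a case of Chebyshev's inequality for similarly ordered functions
(see \cite{HLP}), which we prove by the familiar method of taking an independent copy.
Finally, the monotonicity of $f$ enters only through \eqref{eq:mean} below,
an integrated form of the bound $\int_{0}^{x} f(t)\, dt \geq x f(x)$ used in \cite{YYH}.

The problem comes from the purchase of electricity on the basis of a demand forecast,
where $k_{1}$ is the unit cost of a surplus and $k_{2}$ that of a shortage; see \cite{YHI}.

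\section{Proof of results}
Multiplying $L$ by a positive constant does not affect Theorem~\ref{thm:1},
and neither does replacing $(Z, C, k_{1}, k_{2})$ by $(-Z, -C, k_{2}, k_{1})$.
So we may assume that $k_{1} = 1 - p$ and $k_{2} = 1 + p$ with $0 \leq p < 1$, that is,
\[
L(z) = |z| - p z.
\]
Write $Z = S R$, where $R := |Z|$.
By symmetry, the sign $S = \pm 1$ has mean zero and is independent of $R$.
Put $F(t) := 2 \int_{0}^{t} f(z)\, dz$.
This function is odd, continuous and non-decreasing, and $F(t) = \Pb(R \leq t)$ for $t \geq 0$.
Being the average of $2f$ over $[0, t]$,
\begin{equation}\label{eq:mean}
F(t) / t \ \text{ is positive and non-increasing for } t > 0.
\end{equation}

We first locate $C$.
By dominated convergence,
\[
\frac{d}{dc} \Ex[L(Z + c)] = \Pb(Z > -c) - \Pb(Z < -c) - p = F(c) - p.
\]
Hence a minimizer exists and satisfies $F(C) = p$.
If $k_{1} = k_{2}$, then $p = 0$, so $C = 0$ and the two variances coincide.
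From now on let $p > 0$.
Then $C > 0$, and we have to prove the strict inequality.

For $c \geq 0$ we have $|Z + c| = \max(R, c) + S \min(R, c)$,
because both sides equal $R + c$ if $S = 1$ and $|R - c|$ if $S = -1$.
Thus
\[
L(Z + c) + p c = \max(R, c) + S \bigl( \min(R, c) - p R \bigr).
\]
The last term has mean zero given $R$, so
\[
\Va[L(Z + c)] = \Va[\max(R, c)] + \Ex\bigl[ (\min(R, c) - p R)^{2} \bigr].
\]
Take $c = 0$ and $c = C$, and subtract.
With $M := \min(R, C)$, we obtain
\[
\Va[L(Z)] - \Va[L(Z + C)]
= \Bigl( \Va[R] - \Va[\max(R, C)] \Bigr) + \Bigl( 2 p \Ex[R M] - \Ex[M^{2}] \Bigr).
\]
The first bracket is non-negative: since $r \mapsto \max(r, C)$ is $1$-Lipschitz,
\[
\Va[\max(R, C)] \leq \Ex\bigl[ (\max(R, C) - \max(\Ex[R], C))^{2} \bigr] \leq \Va[R].
\]
The second bracket is positive by Lemma~\ref{lem:2}, because $\Pb(R \leq C) = p$.
This gives Theorem~\ref{thm:1}, and only the lemma remains.

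\begin{proof}[Proof of Lemma~\ref{lem:2}]
We have $p R \geq M F(R)$.
Indeed, for $R \leq c$ this follows from $F(R) \leq F(c) = p$,
and for $R > c$ it says that $F(c)/c \geq F(R)/R$, which holds by \eqref{eq:mean}.

Let $R'$ be an independent copy of $R$, and put $M' := \min(R', c)$.
Then
\[
2 p \Ex[R M]
\geq 2 \Ex[M^{2} F(R)]
= 2 \Ex\bigl[ M^{2} \mathbf{1}_{\{R' < R\}} \bigr]
= \Ex\bigl[ \max(M, M')^{2} \bigr]
> \Ex[M^{2}].
\]
The first equality comes from conditioning on $R$.
The second holds because $R \neq R'$ almost surely,
$\max(M, M') = M$ on $\{R' < R\}$,
and $\{R < R'\}$ contributes the same amount by symmetry.
The last inequality is strict because
$\Pb(M < M') \geq \Pb(R < c < R') = p (1 - p) > 0$.
\end{proof}

\end{document}
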